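# Minimax Rates for Regularized Contextual Bandits under Margin Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with $\beta$-Hölder rewards and $d$-dimensional contexts, a strongly convex regularizer can improve the per-round regret from $T^{-r}$ to $T^{-2r}$, where $r=\beta/(2\beta+d)$. Fontaine, Berthet and Perchet (2019) introduced a margin condition to interpolate between these rates. It limits how often the regularization weight is small and how often the optimal policy is near the boundary of the simplex. The optimal rate under this condition has remained unknown, and we determine it up to constant factors.

For entropy and KL regularization, the rate is $T^{-r\min\{1+a,2\}}$, where $a$ is the margin exponent of the weight, with an extra $\log T$ exactly at $a=1$. The previous bound had $1+a/6$ in place of $1+a$, and the boundary condition turns out to be unnecessary. For quadratic regularization the boundary does matter. A third regime appears, with rate $T^{-\beta(3+a)/(5\beta+2d)}$ when the two margin exponents are equal. In general, if the curvature of the regularizer grows like $p^{-\gamma}$ near the boundary, then the boundary is harmless if and only if $\gamma\ge 2r$. One optimistic algorithm attains all these rates without knowing the margin parameters.

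## 1 Introduction

A learner often has to collect reward while staying close to a trusted policy. This is commonly modeled by the objective $\langle f(x),p\rangle-\lambda(x)\rho(p)$. Here $f(x)$ is the vector of mean rewards in context $x$, $p$ is a distribution over arms, and $\rho$ is a convex penalty such as a KL divergence or a squared distance. The weight $\lambda(x)$ lets the designer regularize some contexts more than others.

Fontaine et al. (2019) studied this objective for Hölder rewards. They proved a slow rate $\tilde O(T^{-r})$ in general. They also proved a fast rate $\tilde O(T^{-2r})$ when two quantities are bounded away from zero: the weight $\lambda(x)$, and the distance $\eta(x)$ from the optimal policy to the boundary of the simplex. To cover the cases in between, they proposed the margin condition

$$\mathbb P(\lambda(X)<u)\lesssim u^{6\alpha},\qquad \mathbb P(\eta(X)<u)\lesssim u^{6\alpha},$$

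and obtained the rate $\tilde O(T^{-r(1+\alpha)})$ for entropy regularization and $\alpha\in(0,1)$. Their lower bounds cover only the slow and fast rates. To our knowledge, the following question has not been answered since.

> *What is the minimax rate of regularized contextual bandits under the margin condition, and how does it depend on the regularizer?*

We answer it with matching bounds, allowing separate exponents $a$ for $\lambda$ and $b$ for $\eta$. Our contributions are the following.

- We give an algorithm whose regret on each instance is bounded by an explicit integral of $\lambda$ and $\eta$, with no logarithmic overhead. The bound covers cumulative regret as well as the criterion of Fontaine et al.
- For entropy and KL regularization, the fast rate holds as soon as $\alpha>1/6$, and no assumption on $\eta$ is needed. For flatter regularizers we find a further regime, caused by the cost of sampling arms that the optimal policy rarely plays.
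- We prove lower bounds that match up to constants in every regime, including the logarithmic factors at the transitions.

**Table 1.** Per-round rates, with $r=\beta/(2\beta+d)$. In the rows marked †, $a\le d/\beta$, and the rate gains a factor $\log T$ at the values of $a$ where the exponent changes form.

| Source | Setting | Rate | Matching lower bound |
|---|---|---|---|
| Fontaine et al. | no margin condition | $\tilde O(T^{-r})$ | up to logarithms |
| Fontaine et al. | $\lambda,\eta$ bounded below | $\tilde O(T^{-2r})$ | up to logarithms |
| Fontaine et al. | entropy, $a=b<6$ | $\tilde O(T^{-r(1+a/6)})$ | none |
| This work † | entropy or KL, any $b$ | $T^{-r\min\{1+a,\,2\}}$ | up to constants |
| This work † | quadratic, $a=b$ | $T^{-r\min\{1+a,\ (3+a)/(2+r),\ 2\}}$ | up to constants |
| This work | quadratic, small constant $\lambda$, no condition on $\eta$ | $T^{-2\beta/(3\beta+d)}$ | up to constants |

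**Notation.** The simplex on $K$ arms is $\Delta_K$, the sup norm is $\|\cdot\|$, and $|B|$ is Lebesgue measure. We write $y_+=y\vee0$, $y_-=(-y)_+$ and $\log_+y=(\log y)_+$. The symbols $C,\lesssim,\asymp$ involve constants that depend only on $K,d,\beta,L,\rho$ and, when Assumption 3 is in force, on $a,b,C_0$. The *width* of a half-open dyadic cube $B$ of side $2^{-\ell}$ is $w_B=2^{-\beta\ell}$. Thus $|B|w_B^2=w_B^{1/r}$.

## 2 Related Work

**Nonparametric contextual bandits.** Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) found the minimax regret of the unregularized problem under a margin condition on the reward gap, in the spirit of Audibert and Tsybakov (2007). Hu et al. (2022) treated smoother rewards. Refining the context space as data accumulate is due to Slivkins (2014) and Perchet and Rigollet (2013), and Reeve et al. (2018) choose a separate bandwidth for each arm. We use both ideas. We also use a bonus that vanishes at a critical sample size, as in the MOSS algorithm of Audibert and Bubeck (2009).

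**Bandits with regularized objectives.** The closest work is Fontaine et al. (2019), who run the upper-confidence Frank–Wolfe method of Berthet and Perchet (2017) in each cell of a fixed grid. For KL regularization with a constant weight, Zhao et al. (2025) play the regularized best response to optimistic rewards and bound the regret by squared estimation errors. Ji et al. (2026) charge either the error or its square to each pull, and show that the cumulative regret for $K$ arms is $\tilde\Theta(\min\{\sqrt{KT},K/\lambda\})$. Our Lemma A.2 extends these two charging inequalities to other regularizers and to errors of either sign. Wang et al. (2026) analyze greedy sampling under KL regularization, and Zhao et al. (2026) and Erol and Guo (2026) study offline learning with other divergences. These recent works use a constant weight and do not address the margin condition.

## 3 Problem Setup

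Let $\mathcal X=[0,1)^d$, $K\ge2$ and $T\ge2$. In round $t$, the learner chooses a policy $\pi_t:\mathcal X\to\Delta_K$ based on the history. A context $X_t$ is drawn uniformly and independently of the past. The learner plays $A_t\sim\pi_t(X_t)$ and sees a reward $Y_t\in[0,1]$ with conditional mean $f_{A_t}(X_t)$. The function $f$ is unknown. The weight $\lambda:\mathcal X\to[0,1]$ and the regularizer $\rho$ are known.

Let $p^*(x)$ maximize $J_x(p)=\langle f(x),p\rangle-\lambda(x)\rho(p)$ over $\Delta_K$. Where $\lambda(x)=0$, any measurable choice of maximizer will do. Define

$$G_x(p)=J_x(p^*(x))-J_x(p),\qquad G(\pi)=\int G_x(\pi(x))\,dx,\qquad \eta(x)=\min_kp^*_k(x).$$

Up to a constant factor, $\eta(x)$ is the distance from $p^*(x)$ to the boundary of $\Delta_K$.

**Assumption 1 (smoothness).** For some $\beta\in(0,1]$ and $L>0$, each function $g\in\{f_1,\dots,f_K,\lambda\}$ is $(\beta,L)$-Hölder: $|g(x)-g(x')|\le L\|x-x'\|^\beta$.

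**Assumption 2 (curvature).** We have $\rho(p)=\sum_k\phi_k(p_k)$ with $\phi_k\in C[0,1]\cap C^2(0,1]$. For some $\gamma\in[0,1]$ and $\zeta\in(0,1]$,

$$\zeta u^{-\gamma}\le\phi_k''(u)\le\zeta^{-1}u^{-\gamma}.$$

Negative entropy and the KL divergence to a positive reference distribution have $\gamma=1$. The squared Euclidean distance and the $\chi^2$ divergence have $\gamma=0$. Negative Tsallis entropies of order between $1$ and $2$ give the values in between.

**Assumption 3 (margin).** For all $u>0$,

$$|\{\lambda<u\}|\le(C_0u)^a,\qquad|\{\eta<u\}|\le(C_0u)^b.$$

Here $b\in(0,\infty)$ and $a\in(0,d/\beta]\cup\{\infty\}$. The value $a=\infty$ means that $\lambda\ge1/C_0$.

**Remark 3.1.** The range of $a$ loses nothing. For any $u>\inf\lambda$, smoothness gives $|\{\lambda<2u\}|\ge\min\{1,(u/L)^{d/\beta}\}$. An exponent $a>d/\beta$ therefore bounds $\lambda$ below by a constant, which is the case $a=\infty$.

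We use the following parameters throughout:

$$r=\frac{\beta}{2\beta+d},\quad\epsilon=T^{-r},\quad\sigma=(2r-\gamma)_+,\quad\tau=1+r-\gamma,\quad a_*=1-\frac\sigma\tau\in(0,1].$$

The *grid* is the partition of $\mathcal X$ into the smallest dyadic cubes of width at least $\epsilon$. Its cells have width less than $2\epsilon$. On each cell, let $\hat p_T$ be the vector of empirical arm frequencies, or the uniform vector if the cell received no context. Let $\bar\pi_T=T^{-1}\sum_t\pi_t$. We consider three criteria:

$$R_T^{\rm cum}=\frac1T\,\mathbb E\sum_{t=1}^TG(\pi_t),\qquad R_T^{\rm avg}=\mathbb E\,G(\bar\pi_T),\qquad R_T^{\rm emp}=\mathbb E\,G(\hat p_T).$$

Convexity gives $R_T^{\rm avg}\le R_T^{\rm cum}$. The third criterion is that of Fontaine et al., whose grid has the same resolution up to logarithmic factors. A statement about $R_T$ applies to each of the three.

## 4 Algorithm and Regret Analysis

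### 4.1 Algorithm Description

Each arm has its own dyadic partition. A cube is split once its sampling error is as small as its width, so a rarely played arm is estimated on larger cubes. Put $\kappa=1/(1-\gamma)$ if $\gamma<1$ and $\kappa=0$ if $\gamma=1$. Define

$$Q_x(w)=\Big(\frac{w}{w\vee\lambda(x)}\Big)^{\kappa}.$$

Up to a constant, this bounds the optimal probability of any arm that an underestimate of size $w$ can shut out.

> **Algorithm 1.** For each arm $k$, start with the partition $\mathcal P_k=\{\mathcal X\}$, the estimate $\hat f_k(\mathcal X)=0$, and no recorded rewards. For $t=1,\dots,T$:
>
> 1. For a context $x$ and an arm $k$, let $B\in\mathcal P_k$ contain $x$, and set
> $$U_{t,k}(x)=\hat f_k(B)+w_B\log_+\!\big(Tw_B^{1/r}Q_x(w_B)\big).$$
> 2. Let $\pi_t(x)$ maximize $\langle U_t(x),p\rangle-\lambda(x)\rho(p)$ over $\Delta_K$. Play $A_t\sim\pi_t(X_t)$.
> 3. Record $Y_t$ in the cube $B\in\mathcal P_{A_t}$ that contains $X_t$.
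> 4. If $B$ now holds $n_B=\lceil w_B^{-2}\rceil$ rewards, replace it in $\mathcal P_{A_t}$ by its $2^d$ children. Each child starts with no recorded rewards, and its estimate is the average of the $n_B$ rewards of $B$.

The algorithm does not use $L,a,b$ or $C_0$. Write $\mathcal P_{t,k}$ for the partition of arm $k$ at the start of round $t$.

**Lemma 4.1.** For each arm $k$ and dyadic cube $B$, there is a random variable $Z\ge1$ with $\mathbb E\exp(2Z)\le C$ and the following property. On the event $B\in\mathcal P_{t,k}$, the value of $Z$ is determined by the rounds before $t$, and $|\hat f_k(B)-f_k(x)|\le w_BZ$ for all $x\in B$.

### 4.2 Theoretical Guarantee

With the conventions $1/0=\infty$ and $0^0=1$, define

$$\mathcal E(\lambda,\eta)=\min\Big\{\epsilon,\ \ \epsilon\Big(\frac\epsilon\lambda\Big)^{a_*},\ \ \frac{\epsilon^2}{\lambda\eta^{\sigma}}\Big\}.\tag{1}$$

**Theorem 4.2.** Under Assumptions 1 and 2, Algorithm 1 satisfies

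$$R_T\lesssim\int\mathcal E(\lambda(x),\eta(x))\,dx.$$

**Corollary 4.3.** Let $\chi=1/a+\sigma/b$. Under Assumptions 1–3, Algorithm 1 satisfies $R_T\lesssim\psi_T$, where

$$\psi_T=\begin{cases}\epsilon^{1+a}&\text{if }a<a_*,\\ \epsilon^{1+a}\log T&\text{if }a=a_*,\\ \epsilon^{\,2-(\chi-1)/(1/a+\tau/b)}&\text{if }a>a_*\text{ and }\chi>1,\\ \epsilon^2\log T&\text{if }\chi=1,\\ \epsilon^2&\text{if }\chi<1.\end{cases}$$

If $\gamma\ge2r$, then $\sigma=0$ and $a_*=1$. The bound does not involve $\eta$, the third case is empty, and the second and fourth cases coincide. Since $2r<1$, this always applies to entropy and KL regularization.

If $\gamma=0$ and $a=b\le d/\beta$, the third case reads

$$\psi_T=T^{-\beta(3+a)/(5\beta+2d)}\qquad\text{for}\qquad\frac{\beta+d}{3\beta+d}<a<\frac{4\beta+d}{2\beta+d}.$$

**Remark 4.4.** The upper bounds on $R_T^{\rm cum}$ and $R_T^{\rm avg}$ extend beyond Assumption 2. They hold with $\gamma=0$ for every Lipschitz, strongly convex $\rho$. They hold with $\gamma=1$ for $\mathrm{KL}(p\,\|\,\pi^{\rm ref}(x))$, where $\pi^{\rm ref}$ is any measurable, positive reference policy. See the end of Appendix A.3.

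### 4.3 Proof Sketch of Theorem 4.2

**Two prices for an error.** Strong concavity bounds the gap by a sum with one term per arm. Let $s=\lambda(p_k^*)^{1-\gamma}$. Overestimating arm $k$ by $w$ costs at most about $h(w)=\min\{w,w^2/s\}$ per pull. An error of either sign costs at most about $q(w)h(w)$ per round, where $q(w)=p_k^*\vee Q_x(w)$.

**The critical width.** A cube of width $w$ receives at most about $w^{-2}$ pulls, and its expected number of contexts is $T|B|$. The per-pull bound is better for large cubes and the per-round bound for small ones. They cross where $Tw^{1/r}q(w)=1$. The contributions decay geometrically on both sides of this width, and the value at the crossing is at most $T\mathcal E(\lambda,\eta)$ per unit volume.

**Underestimates.** An underestimated arm may stop being played, so its loss cannot be charged to pulls. The bonus makes this event rare enough. At the critical width the bonus is zero, which is why it adds no logarithmic factor.

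## 5 Lower Bounds

Both results hold for every regularizer satisfying Assumption 2, and use Bernoulli rewards.

**Theorem 5.1 (margin classes).** Fix $a,b$ as in Assumption 3, and let $C_0$ be large enough. There is a weight $\lambda$, independent of $T$, with the following property. For all large $T$ and every algorithm, some instance with this weight satisfies Assumptions 1–3 and has $R_T\gtrsim\psi_T$.

With Corollary 4.3, this shows that the minimax rate under the margin condition is $\Theta(\psi_T)$. Without a condition on $\eta$, we can also determine the rate for each individual weight.

**Theorem 5.2 (a given weight).** There is a constant $c_0>0$ such that, for every $(\beta,c_0)$-Hölder weight $\lambda:\mathcal X\to[0,c_0]$,

$$\inf_{\text{algorithms}}\ \sup_f\ R_T\ \asymp\ \int\min\Big\{\epsilon,\ \epsilon\Big(\frac{\epsilon}{\lambda(x)}\Big)^{a_*}\Big\}\,dx,$$

where the supremum is over instances satisfying Assumption 1.

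For a small constant weight, the rate is $\epsilon^{1+a_*}$. This equals the fast rate if and only if $\gamma\ge2r$.

**Remark 5.3.** If $\gamma\ge2r$, both lower bounds also hold for $\mathbb E\,G(\hat\pi)$, where $\hat\pi$ is an arbitrary function of the data. For entropy and KL regularization, they therefore do not depend on the grid or on how the output policy is formed.

## 6 Proof Overview of Hardness Results

**Limits of a single scale.** The usual construction (Audibert and Tsybakov, 2007; Rigollet and Zeevi, 2010) hides bumps of height $\epsilon$, which are hard to detect even if the arm is always played. These cost $\min\{\epsilon,\epsilon^2/\lambda\}$ per unit volume. That is enough when $\sigma=0$, but it cannot give the third case of Corollary 4.3.

**Instance design.** We start from an instance in which $\lambda$ and $p_1^*$ vanish together, as fast as the margin condition allows. We cover the context space by cubes of the local critical width and place one bump in the reward of arm 1 on each cube. The bumps are taller where arm 1 is rarer. For Theorem 5.1 they point only upward, because a downward bump could push $p_1^*$ to zero and violate Assumption 3.

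**The cost of information.** On each cube the learner faces a choice. Playing arm 1 much more often than the critical frequency incurs a loss that is linear in the excess. Otherwise the bump cannot be detected reliably, and no policy is good both with and without it. Summing over cubes of all sizes recovers the integral in Theorem 4.2, including its logarithms.

## 7 Conclusion and Future Work

We determined the minimax rate of regularized contextual bandits under the margin condition of Fontaine et al. (2019). The weight margin alone sets the rate when $\gamma\ge2\beta/(2\beta+d)$. Below this threshold, exploration near the boundary creates a further regime.

Our constants depend on $K$, and we have not optimized that dependence. The algorithm also needs to know $\beta$, and the analysis requires $\beta\le1$. Removing these restrictions remains open.

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

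For $B=\mathcal X$, take $Z=1$. Otherwise let $B'$ be the parent of $B$. Then $w_{B'}\le2w_B$ and $n:=n_{B'}\ge(2w_B)^{-2}$. Put

$$I_t=\mathbf 1\{B'\in\mathcal P_{t,k},\,X_t\in B',\,A_t=k\},\qquad W=\frac1n\sum_{t\le T}I_t\,(Y_t-f_k(X_t)).$$

We have $\sum_tI_t\le n$. The supermartingale given by Hoeffding's lemma therefore yields

$$\mathbb E\exp(\theta W)\le\exp(\theta^2/(8n))\le\exp(\theta^2w_B^2/2)\qquad\text{for all real }\theta.$$

Take $Z=1+2L+|W|/w_B$. If $B\in\mathcal P_{t,k}$, all $n$ terms of $W$ were observed before round $t$. Moreover, $\hat f_k(B)-W$ is an average of values of $f_k$ on $B'$, so it is within $2Lw_B$ of $f_k(x)$. ∎

### A.2 Geometry of the Objective

We omit the argument $x$ when it is fixed. With $0/0=0$, define

$$D(p,p')=\sum_k\frac{(p_k-p_k')^2}{(p_k\vee p_k')^\gamma},\qquad s_k=\lambda\,(p_k^*)^{1-\gamma},\qquad\Lambda=\lambda\vee\epsilon.$$

Note that $\|p-p'\|_2^2\le D(p,p')\le2$, and that $s_k=\lambda$ when $\gamma=1$.

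**Lemma A.1.**

(a) For each $x$ we can write $G_x(p)=\sum_kg_k(p_k)$. Here $g_k$ is convex, $g_k(p_k^*)=0$, $g_k''=\lambda\phi_k''$ and $g_k'\le C$. If $p_k^*>0$, then $g_k'(p_k^*)=0$. Moreover,

$$g_k(u)\ge\frac{\zeta\lambda}{2}\,\frac{(u-p_k^*)^2}{(u\vee p_k^*)^\gamma}.\tag{2}$$

(b) Let $v\in\mathbb R^K$, and let $p'$ maximize $\langle v,p\rangle-\lambda\rho(p)$. The value at any $p$ is below the maximum by at least $\frac{\zeta\lambda}2D(p,p')$.

(c) For all $x,x'$, we have $s_k(x)\lesssim s_k(x')+\|x-x'\|^\beta$.

*Proof.* Choose $j$ with $p_j^*\ge1/K$, and put $\nu=f_j-\lambda\phi_j'(p_j^*)$. Then $|\nu|\le C$. Define

$$g_k(u)=\lambda\big(\phi_k(u)-\phi_k(p_k^*)\big)-(f_k-\nu)(u-p_k^*).$$

These functions sum to $G_x$ on the simplex. Moving mass between arms $j$ and $k$ cannot improve $p^*$. Hence $g_k'(p_k^*)\ge0$, with equality if $p_k^*>0$. Integrating the lower bound on $g_k''$ twice gives (2). Also $g_k'\le g_k'(1)\le C$. This proves (a). The derivation of (2) did not use the boundedness of $f$, so it also proves (b).

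Part (c) is Assumption 1 when $\gamma=1$. Let $\gamma<1$, so that each $\phi_k'$ is continuous on $[0,1]$. The optimality conditions say that $\nu=\max_k\{f_k-\lambda\phi_k'(p_k^*)\}$, and that every arm in the support attains the maximum. Given $x$ and $x'$, choose $j$ in the support of $p^*(x)$ with $p_j^*(x)\ge p_j^*(x')$. Then

$$\nu(x)\le f_j(x)-\lambda(x)\phi_j'(p_j^*(x'))\le\nu(x')+C\|x-x'\|^\beta.$$

So $\nu$ is Hölder, and hence so is

$$\lambda\big(\phi_k'(p_k^*)-\phi_k'(0)\big)=\big(f_k-\lambda\phi_k'(0)-\nu\big)_+.$$

By Assumption 2, the left side is within constant factors of $s_k$. ∎

Fix an arm $k$ and write $s=s_k(x)$. For $w>0$, define

$$h_x(w)=\frac{w^2}{w\vee s},\qquad q_x(w)=p_k^*\vee Q_x(w)=\Big(\frac{w\vee s}{w\vee\lambda}\Big)^\kappa,\qquad M_x(w)=Tw^{1/r}q_x(w).$$

Products containing $h(0)$ are read as zero. All these functions are nondecreasing in $w$. For $y\ge1$,

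$$y\,h(w)\le h(yw)\le y^2h(w),\qquad q(yw)\le y^\kappa q(w),\qquad Q(yw)\le y^\kappa Q(w).\tag{3}$$

By Assumption 1 and Lemma A.1(c), both $w_B\vee\lambda$ and $w_B\vee s$ vary by at most a constant factor on a dyadic cube $B$. Therefore

$$h_x(w_B),\ q_x(w_B)\text{ and }M_x(w_B)\text{ vary by at most a constant factor over }x\in B.\tag{4}$$

**Lemma A.2.** Write $p=p_k^*$. For $u\in[0,1]$ and $\xi\in\mathbb R$, let

$$H_{x,k}(u,\xi)=\Big[\xi(u-p)-\frac{\zeta\lambda}{2}\frac{(u-p)^2}{(u\vee p)^\gamma}\Big]_+.$$

Then

$$H_{x,k}(u,\xi)\lesssim q(|\xi|)\,h(|\xi|),\tag{5}$$

$$H_{x,k}(u,\xi)\lesssim u\,h(|\xi|)+Q(\xi_-)\,h(\xi_-).\tag{6}$$

*Proof.* We may assume $H>0$, so that $\xi$ and $u-p$ have the same sign. Put $v=u\vee p$ and $\theta=|u-p|/v\in(0,1]$. Since $\lambda v^{1-\gamma}\ge s$,

$$H=v\Big(|\xi|\theta-\frac\zeta2\lambda v^{1-\gamma}\theta^2\Big)\le v\min\Big\{|\xi|,\frac{\xi^2}{2\zeta s}\Big\}\lesssim v\,h(|\xi|).$$

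If $\theta\le1/2$, then $v\le2\min\{u,p\}$, and both claims follow.

If $\theta>1/2$, then $H>0$ forces $\lambda v^{1-\gamma}<4|\xi|/\zeta$. Hence $v\le Q(4|\xi|/\zeta)\lesssim Q(|\xi|)$. This proves (5), and it proves (6) when $\xi<0$. When $\xi>0$, we have $v=u$, which gives (6). ∎

**Lemma A.3.** The equation $M_x(w)=1$ has a unique solution $w_*$, and $\epsilon\le w_*\le\Lambda$. Put $\mathcal E_k(x)=q_x(w_*)h_x(w_*)$.

(a) We always have $\mathcal E_k(x)\le\mathcal E(\lambda,\eta)$.

(b) If $\sigma>0$ or $p_k^*\ge1/K$, then $\mathcal E_k(x)\asymp\mathcal E(\lambda,p_k^*)$ and $q_x(w_*)\gtrsim\epsilon^2$.

*Proof.* The function $M$ is continuous and strictly increasing, with $M(\epsilon)\le1\le M(\Lambda)$. This gives the first statement. Next, (1) can be rewritten as

$$\mathcal E(\lambda,\eta)=\frac{\epsilon^2}{\Lambda}\Big(\eta\vee(\epsilon/\Lambda)^{1/\tau}\Big)^{-\sigma}\ \ge\ \frac{\epsilon^2}{\Lambda}.\tag{7}$$

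If $\gamma=1$ or $\lambda\le\epsilon$, then $w_*=\epsilon$, $q(w_*)=1$ and $\mathcal E_k=\epsilon^2/\Lambda$. This equals (7) for every $\eta$.

Otherwise put $m=p_k^*\vee(\epsilon/\lambda)^{1/\tau}\le1$ and $w=\epsilon m^{-r}$. Both $w$ and $s$ are at most $\lambda m^{1-\gamma}$, and at least one of them equals it. Thus $q(w)=m$ and $M(w)=1$. It follows that $w_*=w$ and

$$\mathcal E_k=\epsilon^2m^{\gamma-2r}/\lambda.$$

Comparing with (7) gives the claims about $\mathcal E_k$. If $p_k^*\ge1/K$, then $m\ge1/K$. If $\sigma>0$, then $\tau>1-r>1/2$, so $m\ge\epsilon^{1/\tau}\ge\epsilon^2$. ∎

### A.3 Proof of Theorem 4.2 for $R_T^{\rm cum}$ and $R_T^{\rm avg}$

Let $\xi_{t,k}=U_{t,k}-f_k$. Lemma A.1(b), applied to $v=U_t(x)$, gives

$$G_x(\pi_t(x))\le\langle\xi_t,\pi_t-p^*\rangle-\frac{\zeta\lambda}2D(\pi_t,p^*)\le\sum_kH_{x,k}(\pi_{t,k}(x),\xi_{t,k}(x)).$$

Hence $TR_T^{\rm cum}\le\sum_k\sum_B\mathcal R_{k,B}$, where $B$ ranges over all dyadic cubes and

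$$\mathcal R_{k,B}=\mathbb E\sum_t\mathbf 1\{B\in\mathcal P_{t,k}\}\int_BH_{x,k}(\pi_{t,k}(x),\xi_{t,k}(x))\,dx.$$

**Step 1: one cube.** Let $w=w_B$ and $\Gamma(M)=\min\{M,1\}(1+\log_+M)^2$. We claim that

$$\mathcal R_{k,B}\lesssim\int_Bw^{-1/r}h_x(w)\,\Gamma(M_x(w))\,dx.\tag{8}$$

Put $z(x)=\log_+(Tw^{1/r}Q_x(w))\le\log_+M_x(w)$. While $B\in\mathcal P_{t,k}$, Lemma 4.1 gives, for $x\in B$,

$$|\xi_{t,k}(x)|\le wZ(1+z(x)),\qquad\xi_{t,k}(x)_-\le wZ\,\mathbf 1\{Z>z(x)\}.$$

Suppose first that $M_x(w)\le1$ somewhere in $B$. By (4), both $M_x(w)$ and $z(x)$ are bounded by constants on $B$. Then (5) and (3) give

$$\mathcal R_{k,B}\lesssim T\,\mathbb E[Z^{\kappa+2}]\int_Bq_x(w)h_x(w)\,dx\lesssim\int_Bw^{-1/r}h_x(w)M_x(w)\,dx,$$

which implies (8).

Suppose now that $M_x(w)>1$ throughout $B$. We use (6). Let $\bar h=\sup_{x\in B}h_x(w)(1+\log M_x(w))^2$. Up to a constant, the first term of (6) contributes at most

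$$\bar h\,\mathbb E\sum_tZ^2\mathbf 1\{B\in\mathcal P_{t,k}\}\int_B\pi_{t,k}
=\bar h\,\mathbb E\Big[Z^2\sum_t\mathbf 1\{B\in\mathcal P_{t,k},X_t\in B,A_t=k\}\Big]\lesssim\bar h\,n_B.$$

The equality holds because $Z\mathbf 1\{B\in\mathcal P_{t,k}\}$ is determined before round $t$. Since $n_B\le2|B|w^{-1/r}$, property (4) bounds this contribution by the right side of (8).

For the second term of (6), use $TQ_x(w)\le w^{-1/r}\exp(z(x))$. Up to a constant, its contribution is at most

$$T\int_BQ_x(w)h_x(w)\,\mathbb E\big[Z^{\kappa+2}\mathbf 1\{Z>z(x)\}\big]\,dx\le\mathbb E\big[Z^{\kappa+2}\exp(Z)\big]\int_Bw^{-1/r}h_x(w)\,dx.$$

This proves (8).

**Step 2: summing over widths.** Fix $x$, and consider the integrand of (8) at width $w=yw_*$. Note that $w_*^{-1/r}h(w_*)=T\mathcal E_k(x)$ and $1/r=2+d/\beta$. By (3):

- If $y\ge1$, the integrand is at most $y^{-d/\beta}\big(1+(\kappa+1/r)\log y\big)^2\,T\mathcal E_k(x)$.
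- If $y<1$, it equals $Tq(w)h(w)$, which is at most $y\,T\mathcal E_k(x)$.

The widths of the cubes containing $x$ form a geometric progression, so these terms sum to $O(T\mathcal E_k(x))$. By Lemma A.3(a),

$$R_T^{\rm avg}\le R_T^{\rm cum}\lesssim\sum_k\int\mathcal E_k(x)\,dx\lesssim\int\mathcal E(\lambda(x),\eta(x))\,dx.\qquad∎$$

*Proof of Remark 4.4.* The argument above used the regularizer only through Lemma A.1(b,c). For KL with any positive reference policy, (b) holds at each $x$ with $\zeta=1$, and (c) holds because $s_k=\lambda$.

For a Lipschitz, $\zeta$-strongly convex $\rho$, (b) is the usual quadratic growth inequality. Write $p=p^*(x)$ and $p'=p^*(x')$. Since $J_{x'}(p)\le J_{x'}(p')$,

$$\tfrac\zeta2\lambda(x)\|p-p'\|_2^2\le(J_x-J_{x'})(p)-(J_x-J_{x'})(p')\lesssim\|x-x'\|^\beta\|p-p'\|_2.$$

So $\lambda(x)\|p-p'\|_2\lesssim\|x-x'\|^\beta$, and (c) follows from the smoothness of $\lambda$. ∎

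### A.4 Proof of Theorem 4.2 for $R_T^{\rm emp}$

By (7), it suffices to show that every algorithm satisfies

$$R_T^{\rm emp}\lesssim R_T^{\rm cum}+\int\frac{\epsilon^2}{\Lambda(x)}\,dx.\tag{9}$$

**Step 1: changing the context.** Assumption 2 gives $|\phi_k'(u)|\lesssim u^{-\gamma/2}$. Hence $|\phi_k(u)-\phi_k(v)|\lesssim|u-v|(u\vee v)^{-\gamma/2}$, and so $|\rho(p)-\rho(p')|\lesssim\sqrt{D(p,p')}$. For $x,x'$ in the same grid cell, Assumption 1 now gives

$$G_x(p)\le G_{x'}(p)+C\epsilon\sqrt{D(p,p^*(x))}.$$

Here $D(p,p^*(x))\le\min\{2,\,2G_x(p)/(\zeta\lambda(x))\}$. We use the first bound if $\lambda(x)\le\epsilon$, and the second with the AM–GM inequality otherwise. The result is

$$G_x(p)\le2G_{x'}(p)+C\epsilon^2/\Lambda(x).\tag{10}$$

**Step 2: changing the policy.** Fix $x$ and $k$, and write $g=g_k$ and $p=p_k^*$. We claim that for all $u,v\in[0,1]$,

$$g(v)\lesssim g(u)+(v-2u)_++\mathbf 1\{p>0,\ u\le2p\}\frac{(v-u)^2}{p}.\tag{11}$$

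If $p>0$, Taylor's formula gives $g(v)\le\zeta^{-1}\lambda p^{-\gamma}(v-p)^2$. For $v<p$, this uses that $(y-v)y^{-\gamma}$ is nondecreasing in $y$. If also $u\le2p$, then (2) gives $g(u)\gtrsim\lambda p^{-\gamma}(u-p)^2$, and (11) follows.

If $u=p=0$, then (11) follows from $g'\le C$.

The remaining case is $u>2p$. Here (2) gives $g(u)\gtrsim\lambda u^{2-\gamma}$, so $g(0)\lesssim\lambda p^{2-\gamma}\lesssim g(u)$. On $[u/2,1]$ we have $g''\lesssim\lambda u^{-\gamma}$. Expanding $g(u/2)\ge0$ around $u$ shows that $0\le ug'(u)\lesssim g(u)$. A second expansion gives $g(\min\{2u,1\})\lesssim g(u)$. By convexity, $g\lesssim g(u)$ on $[0,\min\{2u,1\}]$. Beyond this interval we use $g'\le C$. This proves (11).

**Step 3: averaging.** Fix a grid cell $B$ and a point $x\in B$. Condition on $X_1,\dots,X_T$, and suppose that $n\ge1$ contexts fall in $B$. Over those rounds, let $N_k$ count the pulls of arm $k$, and let $S_k$ be the sum of $\pi_{t,k}(X_t)$.

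Apply (11) with $v=N_k/n$ and $u=S_k/n$. By Lemma C.3, its last two terms have total conditional expectation at most $3/n$. Summing over $k$, and then using convexity and (10), we obtain

$$\mathbb E[G_x(\hat p_T(x))\mid X_{1:T}]\lesssim\frac1n\,\mathbb E\Big[\sum_{t:X_t\in B}G_{X_t}(\pi_t(X_t))\ \Big|\ X_{1:T}\Big]+\frac{\epsilon^2}{\Lambda(x)}+\frac1n.$$

The mean of $n$ is $T|B|\ge\epsilon^{-2}$. By Chebyshev's inequality, the event $n<T|B|/2$ has probability at most $4\epsilon^2$. On that event we use $G_x\le C$. Integrating over $x\in B$ and summing over cells gives (9), since $\Lambda\le1$. ∎

### A.5 Proof of Corollary 4.3

The function $\mathcal E$ is nonincreasing in each argument. Multiplying an argument by a constant changes it by at most a constant factor. Define

$$F(u)=\mathcal E(u^{1/a},u^{1/b})=\min\{\epsilon,\ \epsilon^{1+a_*}u^{-a_*/a},\ \epsilon^2u^{-\chi}\}.$$

Let $v(x)=\min\{(C_0\lambda(x))^a,(C_0\eta(x))^b,1\}$, omitting the first entry if $a=\infty$. Then $\mathcal E(\lambda,\eta)\lesssim F(v)$, and Assumption 3 gives $|\{v<u\}|\le2u$. Since $F$ is nonincreasing,

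$$\int\mathcal E(\lambda(x),\eta(x))\,dx\lesssim\int_0^1F(u)\,du.$$

The three expressions in $F$ are active on $[0,u_1]$, $[u_1,u_2]$ and $[u_2,1]$, where $u_1=\epsilon^a$ and $u_2=\epsilon^{1/(1/a+\tau/b)}$. On these intervals, $uF(u)$ is proportional to a power of $u$, with exponents $1\ge1-a_*/a\ge1-\chi$.

If none of these exponents is zero, the integral is of the order of $\max_uuF(u)$. The maximum is at $u_1$ if $a<a_*$, at $u_2$ if $a>a_*$ and $\chi>1$, and at $1$ if $\chi<1$. If an exponent is zero, the maximum is attained on an interval of logarithmic length $\Theta(\log T)$, which multiplies the integral by that factor. In every case,

$$\int_0^1F(u)\,du\asymp\psi_T.\qquad∎\tag{12}$$

## B Missing Proofs in Section 5

### B.1 A General Construction

Let $\eta_0:\mathcal X\to[0,1/K]$ be measurable, with $\eta_0\equiv1/K$ if $\sigma=0$. Define

$$p^0(x)=\Big(\eta_0(x),\frac{1-\eta_0(x)}{K-1},\dots,\frac{1-\eta_0(x)}{K-1}\Big),\qquad f_k^0(x)=\frac12+\lambda(x)\phi_k'(p_k^0(x)).$$

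We have $p_k^0\ge1/K$ for $k\ge2$. The values $\phi_k'(p_k^0)$ are bounded, because $\sigma>0$ implies $\gamma<1$.

**Proposition B.1.** Suppose that $\lambda$ is $(\beta,\min\{L,1/4\})$-Hölder, and that each $f_k^0$ is $(\beta,L/2)$-Hölder with values in $[1/4,3/4]$. Fix any algorithm.

(i) Some Bernoulli instance satisfying Assumption 1 has $R_T\gtrsim\int\mathcal E(\lambda,\eta_0)\,dx$.

(ii) Some Bernoulli instance satisfying Assumption 1, with $\eta\ge\eta_0/2$ wherever $\lambda>0$, has $R_T\gtrsim\int_{\{\lambda\ge\epsilon\}}\mathcal E(\lambda,\eta_0)\,dx$.

If $\sigma=0$, both statements hold for an arbitrary output policy.

*Proof.* Under $f^0$, the gradient of $J_x$ at $p^0$ has equal coordinates. So $p^0$ is optimal, and the gap $G_x^0(p)$ is $\lambda(x)$ times the Bregman divergence of $\rho$ from $p^0(x)$. Below, $h,q,M,w_*$ refer to arm 1 of this instance. Let $\mathcal S=\mathcal X$ in case (i) and $\mathcal S=\{\lambda\ge\epsilon\}$ in case (ii).

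**Step 1: the cubes.** For each $x\in\mathcal S$, take the smallest dyadic cube that contains $x$ and has width at least $w_*(x)$. Since $\epsilon\le w_*\le1$, this cube exists and is a union of grid cells. Let $\mathcal B$ consist of the maximal cubes so obtained. It is a finite, disjoint cover of $\mathcal S$.

Each $B\in\mathcal B$ contains a point $x_B\in\mathcal S$ with $w_*(x_B)\le w_B<2w_*(x_B)$. Put

$$q_B=q_{x_B}(w_B),\qquad\mathcal E_B=q_Bh_{x_B}(w_B)\le q_Bw_B.$$

By (3) and (4), $M_x(w_B)\asymp1$ on $B$. As $M(yw)\ge y^{1/r}M(w)$ for $y\ge1$, this gives $w_*(x)\asymp w_B$ on $B$. With Lemma A.3(b), we obtain for all $x\in B$

$$Tq_B|B|\asymp w_B^{-2},\qquad q_B\gtrsim\epsilon^2,\qquad\mathcal E(\lambda(x),\eta_0(x))\asymp q_x(w_B)h_x(w_B)\asymp\mathcal E_B.\tag{13}$$

In case (ii), $\lambda(x_B)\ge w_*(x_B)>w_B/2$. Hence $\lambda\ge w_B/4$ throughout $B$.

**Step 2: the value of a perturbation.** Define

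$$V_x(\delta)=\max_{p\in\Delta_K}\{\delta(p_1-\eta_0)-G_x^0(p)\}.$$

This function is convex and nonnegative with $V_x(0)=0$, so it is nondecreasing for $\delta\ge0$. If $\delta$ is added to $f_1^0(x)$, the gap becomes

$$G_x^\delta(p)=G_x^0(p)-\delta(p_1-\eta_0)+V_x(\delta).\tag{14}$$

By (2) and (5),

$$V_x(\delta)\lesssim q_x(\delta)h_x(\delta)\qquad\text{for }\delta>0.\tag{15}$$

We also claim that for each constant $\theta\in(0,1]$ there is a constant $c_\theta>0$ such that

$$V_x(\theta w_B)\ge c_\theta\,\mathcal E_B\qquad\text{for }x\in B.\tag{16}$$

To see this, write $w=w_B$, $q=q_x(w)$ and $\mu=c_1qh_x(w)/w\le c_1$, where $c_1\le1/(2K)$. Form $p$ from $p^0$ by moving mass $\mu$ from arm 2 to arm 1. Integrating the upper bound on $\phi_k''$ gives

$$G_x^0(p)\lesssim\lambda\mu^2(\eta_0\vee\mu)^{-\gamma}.$$

If $\gamma=1$, then $\eta_0=1/K$ and $\lambda\mu\le c_1w$, so $G_x^0(p)\lesssim c_1w\mu$.

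If $\gamma<1$, then $q=\eta_0$ when $s\ge w$, and $\mu=c_1q$ when $s<w$. In both cases $\eta_0\vee\mu\ge c_1q$. Since $\lambda q^{1-\gamma}\le w\vee s$, we get $G_x^0(p)\lesssim c_1^{1-\gamma}w\mu$.

For small enough $c_1$, it follows that $V_x(\theta w)\ge\theta w\mu/2$. This proves (16).

**Step 3: the instances.** Let $\delta_0=\min\{L/4,\zeta/(16K)\}$, and define

$$\delta_B(x)=\delta_0\operatorname{dist}(x,\mathbb R^d\setminus B)^\beta.$$

Then $0\le\delta_B\le\delta_0w_B$. On the *core* of $B$, the concentric cube of half the side, we have $\delta_B\ge\delta_0w_B/4$.

Let $\omega$ range over $\{-1,1\}^{\mathcal B}$ in case (i) and over $\{0,1\}^{\mathcal B}$ in case (ii). Set

$$f_1^\omega=f_1^0+\sum_B\omega_B\delta_B,\qquad f_k^\omega=f_k^0\quad(k\ge2).$$

The perturbation is $(\beta,2\delta_0)$-Hölder. So $f^\omega$ satisfies Assumption 1, and its values lie in $[1/8,7/8]$.

In case (ii) we must also check $\eta$. At a point where $\delta=\omega_B\delta_B(x)>0$, the new optimum $p'$ satisfies

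$$\tfrac{\zeta\lambda}{2}\|p'-p^0\|_2^2\le G_x^0(p')\le\delta(p_1'-\eta_0).$$

Thus $p_1'\ge\eta_0$ and $\|p'-p^0\|_2\le8\delta_0/\zeta\le1/(2K)$. Therefore $\eta\ge\eta_0/2$. At other points with $\lambda>0$, the optimum is unchanged.

**Step 4: separation.** Let $x$ be in the core of $B$, and put $\delta=\delta_B(x)$. By (16), $V_x(\delta)\gtrsim\mathcal E_B$. In case (i), (14) gives, for every $p$,

$$G_x^\delta(p)+G_x^{-\delta}(p)\ge V_x(\delta)\gtrsim\mathcal E_B.$$

In case (ii), take $\theta\in(0,1)$. The definition of $V_x(\theta\delta)$ and (14) give

$$G_x^\delta(p)+\theta^{-1}G_x^0(p)\ge V_x(\delta)-\theta^{-1}V_x(\theta\delta).$$

The ratio $q_x(y)h_x(y)/y^2$ equals $(y\vee s)^{\kappa-1}/(y\vee\lambda)^\kappa$, with $\kappa\ge1$, if $\gamma<1$. It equals $1/(y\vee\lambda)$ if $\gamma=1$. As $\lambda\ge w_B/4$, its value at any $y\le w_B$ is at most a constant times its value at $w_B$. So (15) gives $V_x(\theta\delta)\le C\theta^2\mathcal E_B$, with $C$ independent of $\theta$. A small constant $\theta$ yields $G_x^\delta(p)+G_x^0(p)\gtrsim\mathcal E_B$.

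Now let $\omega^-$ and $\omega^+$ differ only at $B$, with $\omega_B^+=1$. Write $G_x^\omega$ for the gap under $f^\omega$. Integrating over the core shows, in both cases, that every policy $\pi$ satisfies

$$\int_BG_x^{\omega^-}(\pi(x))\,dx+\int_BG_x^{\omega^+}(\pi(x))\,dx\gtrsim|B|\mathcal E_B.\tag{17}$$

**Step 5: the cost of sampling.** Under $\omega^-$, the perturbation on $B$ lies in $[-w_B,0]$. Using (14), (15) and $\eta_0\le q_x(w_B)$, we get for $x\in B$

$$G_x^{\omega^-}(p)\ge G_x^0(p)-w_B\eta_0\ge w_B(p_1-2\eta_0)-V_x(w_B)\ge w_B(p_1-Cq_B).\tag{18}$$

Let $\hat\pi$ be $\bar\pi_T$ or $\hat p_T$, and let $N_B$ count the rounds with $X_t\in B$ and $A_t=1$. Under every instance,

$$\mathbb EN_B\lesssim T\,\mathbb E\int_B\hat\pi_1+Tq_B|B|.\tag{19}$$

For $\bar\pi_T$, this holds because $\mathbb EN_B=T\,\mathbb E\int_B\bar\pi_{T,1}$.

For $\hat p_T$, consider a grid cell in $B$ that receives $n$ contexts, and let $\bar n=\mathbb En$. Arm 1 is pulled there at most $2\bar n\hat p_{T,1}+(n-2\bar n)_+$ times. Also,

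$$\mathbb E(n-2\bar n)_+\le\frac{\mathbb E(n-\bar n)^2}{4\bar n}\le\frac14.$$

The cube $B$ contains at most $T\epsilon^2|B|$ grid cells, and $\epsilon^2\lesssim q_B$ by (13). This gives (19).

If $\sigma=0$, then $q_B\ge1/K$ and $\mathbb EN_B\le T|B|$. In that case (19) holds for any output $\hat\pi$.

**Step 6: testing.** Let $\mathcal L_B(\omega)=\mathbb E_\omega\int_BG_x^\omega(\hat\pi(x))\,dx$. We claim that

$$\mathcal L_B(\omega^-)+\mathcal L_B(\omega^+)\gtrsim|B|\mathcal E_B.\tag{20}$$

This is immediate if $\mathcal L_B(\omega^-)>|B|\mathcal E_B$. Otherwise $\mathcal L_B(\omega^-)\le|B|q_Bw_B$, and (18), (19) and (13) give

$$\mathbb E_{\omega^-}N_B\lesssim Tq_B|B|\lesssim w_B^{-2}.$$

By Lemma C.2, the KL divergence from the law of the history under $\omega^-$ to its law under $\omega^+$ is at most a constant. Then (17) and Lemma C.1 give (20).

Finally, average (20) over the other coordinates of $\omega$ and sum over $B$, as in Assouad's method. For some $\omega$,

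$$\mathbb E_\omega G(\hat\pi)\gtrsim\sum_B|B|\mathcal E_B\gtrsim\int_{\mathcal S}\mathcal E(\lambda,\eta_0)\,dx.$$

The bound for $R_T^{\rm cum}$ follows from $R_T^{\rm cum}\ge R_T^{\rm avg}$. ∎

### B.2 Proof of Theorem 5.1

If $a=\infty$ and $b>\sigma$, then $\psi_T=\epsilon^2$. Take $\lambda\equiv c_0$ for a small constant $c_0$, and $\eta_0\equiv1/K$. For large $T$, Proposition B.1(ii) and (7) give an instance with $\eta\ge1/(2K)$ and $R_T\gtrsim\epsilon^2$.

In all other cases, let $y=\|x\|$ and set

$$\lambda=c_0y^{d/a},\qquad\eta_0=\begin{cases}y^{d/b}/K&\text{if }\sigma>0,\\1/K&\text{if }\sigma=0.\end{cases}$$

**Smoothness.** Assumption 2 gives $\big|\frac{d}{dy}\phi_k'(p_k^0)\big|\lesssim y^{(1-\gamma)d/b-1}$. If $a$ is finite, then $d/a\ge\beta$. If $a=\infty$, then $\lambda$ is constant and $b\le\sigma<1-\gamma$, so $(1-\gamma)d/b\ge\beta$. In both cases, the derivatives of $\lambda$ and $f_k^0$ with respect to $y$ are $O(c_0y^{\beta-1})$. These functions are therefore $(\beta,Cc_0)$-Hölder, and Proposition B.1 applies for small $c_0$.

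**Margins.** The variable $\|X\|^d$ is uniform on $[0,1]$. The instance from Proposition B.1(ii) has $\eta\ge y^{d/b}/(2K)$ almost everywhere. So Assumption 3 holds whenever $C_0\ge\max\{1/c_0,2K\}$.

**Regret.** Let $u_0=(\epsilon/c_0)^a$, and take $T$ large enough that $\epsilon<c_0$ and $2u_0\le1$. By the monotonicity of $\mathcal E$,

$$R_T\gtrsim\int_{u_0}^1F(u)\,du.$$

If $a=\infty$, then $u_0=0$. Otherwise (7) gives $F\gtrsim\epsilon$ on $[u_0,2u_0]$, while $F\le\epsilon$ everywhere. Thus $\int_0^{u_0}F\lesssim\int_{u_0}^{2u_0}F$. In both cases, (12) gives $R_T\gtrsim\psi_T$. ∎

### B.3 Proof of Theorem 5.2

The upper bound follows from Theorem 4.2 by dropping the third entry of (1).

For the lower bound, take $\eta_0\equiv0$ if $\sigma>0$ and $\eta_0\equiv1/K$ otherwise. Each $f_k^0-1/2$ is then a fixed multiple of $\lambda$, so Proposition B.1(i) applies for small $c_0$. In both cases, $\mathcal E(\lambda,\eta_0)=\min\{\epsilon,\epsilon(\epsilon/\lambda)^{a_*}\}$. ∎

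Remark 5.3 follows from the last sentence of Proposition B.1.

## C Auxiliary Lemmas

**Lemma C.1.** Let $\ell_0,\ell_1\ge0$ be measurable functions with $\ell_0+\ell_1\ge c$. For any probability measures $P_0,P_1$,

$$\mathbb E_{P_0}\ell_0+\mathbb E_{P_1}\ell_1\ge\tfrac c2\exp(-\mathrm{KL}(P_0\|P_1)).$$

*Proof.* The left side is at least $c\int\min\{dP_0,dP_1\}$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) bounds this integral below by $\frac12\exp(-\mathrm{KL}(P_0\|P_1))$. ∎

**Lemma C.2.** Suppose two Bernoulli instances have means in $[1/8,7/8]$ and differ only for arm 1 on a set $B$, by at most $w/4$. For any algorithm, the laws $P_0,P_1$ of the history satisfy $\mathrm{KL}(P_0\|P_1)\le w^2\,\mathbb E_{P_0}N_B$.

*Proof.* By the chain rule, as in Lattimore and Szepesvári (2020, Lemma 15.1), only the rewards counted by $N_B$ contribute. A reward with means $u$ and $v$ under the two instances contributes at most $(u-v)^2/(v(1-v))\le w^2$. ∎

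**Lemma C.3.** Let $I_1,\dots,I_n$ be adapted $\{0,1\}$-valued variables, and let $\mu_t$ be the mean of $I_t$ given the past. Put $N=\sum_tI_t$ and $S=\sum_t\mu_t$. Then for every $y\ge0$,

$$\mathbb E(N-2S)_+\le1,\qquad\mathbb E\big[(N-S)^2\mathbf 1\{S\le y\}\big]\le y.$$

*Proof.* The conditional mean of $\exp(I_t)$ is at most $\exp(2\mu_t)$. Hence $\mathbb E(N-2S)_+\le\mathbb E\exp(N-2S)\le1$.

For the second claim, use the standard predictable truncation

$$\sum_t\mathbf 1\{\mu_1+\dots+\mu_t\le y\}(I_t-\mu_t).$$

This martingale has variance at most $y$, and it equals $N-S$ on the event $S\le y$. ∎

## References

J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*.

Q. Berthet and V. Perchet (2017). Fast rates for bandit optimization with upper-confidence Frank–Wolfe. *NeurIPS*.

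M. Erol and C. Guo (2026). The quadratic price of coverage in forward KL contextual bandits. arXiv:2612.33664.

X. Fontaine, Q. Berthet and V. Perchet (2019). Regularized contextual bandits. *AISTATS*. arXiv:1810.05065.

Y. Hu, N. Kallus and X. Mao (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*. arXiv:1909.02553.

K. Ji, Q. Zhao, H. Zhao, Q. Di and Q. Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.

T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

V. Perchet and P. Rigollet (2013). The multi-armed bandit problem with covariates. *Annals of Statistics*.

H. Reeve, J. Mellor and G. Brown (2018). The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*.

P. Rigollet and A. Zeevi (2010). Nonparametric bandits with covariates. *COLT*. arXiv:1003.1630.

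A. Slivkins (2014). Contextual bandits with similarity information. *Journal of Machine Learning Research*.

A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

Z. Wang, H. Hong and H. Wang (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.

H. Zhao, C. Ye, W. Xiong, Q. Gu and T. Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

Q. Zhao, K. Ji, H. Zhao, T. Zhang and Q. Gu (2026). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. *ICLR*.
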